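# The Cost of Many Independent Samples from Stochastic Gradients: Sharp Rates and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

Stochastic gradient samplers are meant to stand in for exact Monte Carlo. We determine how many stochastic gradients are needed to produce $n$ points whose joint law is within total variation distance $\delta$ of $n$ independent draws from the target. Throughout, the dimension $d$ is fixed, constants may depend on it, and $\delta$ is below a constant. For well-conditioned strongly log-concave targets and unbiased gradients of variance at most $\sigma^2$, where $\sigma\ge1$, the minimax expected number of queries is of order $\sigma^2n/\delta$ if $d\le4$ and $\sigma^2n^{3/2-2/d}/\delta$ if $d\ge5$. Hence, above dimension four, a variance bound does not allow any algorithm to guarantee a bounded cost per independent sample. More generally, we find the minimax rate, with no logarithmic gap, for gradients with $p>1$ moments and potentials with $s\ge2$ derivatives. This needs exponential tails and polynomial growth bounds, but no convexity. For $s=2$ and fixed $\delta$, the cost is linear in $n$ exactly when $p\ge\max(2,d/2)$.

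## 1 Introduction

Let $\pi\propto e^{-U}$ be a density on $\mathbb R^d$ which can be accessed only through unbiased random estimates $g(x)$ of $\nabla U(x)$. The main example is a posterior whose gradient is computed from a subsample of the data, and the best known sampler is stochastic gradient Langevin dynamics (SGLD) [WT11].

Vollmer, Zygalakis and Teh [VZT16] analysed SGLD under bounds on finitely many moments of the gradient noise. They bounded the mean squared error after $K$ steps by $O(K^{-2/3})$, whereas exact Monte Carlo achieves $O(K^{-1})$. They also proposed a modified SGLD (mSGLD), which shrinks the injected noise to compensate for the variance of the gradient. Such corrections are studied further in [DNR23, YWLK26]. Behind this work lies a question about all algorithms: can a sufficiently good correction make stochastic gradients as useful as exact Monte Carlo, at a constant factor in cost?

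We study the strongest form of this question. We ask for points $X_1,\dots,X_n$ with
$$\big\|\operatorname{Law}(X_1,\dots,X_n)-\pi^{\otimes n}\big\|_{\rm TV}\le\delta. \tag{1}$$
Every probability statement about $n$ independent draws then holds for the output, up to an error $\delta$.

Earlier complexity results concern $n=1$. Oracle lower bounds were given in [CBL22]. Chen, Chewi, Daskalakis and Rakhlin [CCDR26] showed that sub-exponential noise allows a cost polylogarithmic in $1/\delta$, while a bound on only the $p$th moment forces a cost of order at least $\delta^{-1/(p-1)}$. For bounded variance and fixed dimension, Ou and Wang [OW26] obtained the sharp rate for smooth strongly log-concave targets, with a noise term of order $\sigma^2/\delta$. Running their sampler $n$ times at accuracy $\delta/n$ gives (1) with $O(\sigma^2n^2/\delta)$ queries.

Our first contribution is the true rate in this standard setting. For well-conditioned targets, fixed $d$, $\sigma\ge1$ and small $\delta$, it is
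$$\frac{\sigma^2n}{\delta}\quad(d\le4),\qquad\qquad\frac{\sigma^2n^{3/2-2/d}}{\delta}\quad(d\ge5). \tag{2}$$
The answer to the question is therefore yes up to dimension four, and no from dimension five onwards. The transition is invisible for a single sample.

The second contribution is the general law behind (2). Suppose that $g$ has $p>1$ moments and $U$ has $s\ge2$ derivatives, with the tail and growth conditions of Assumption 3.1. Put
$$q=\frac p{p-1},\qquad\alpha=\frac\delta{\sqrt n},\qquad J=\min\{n,\alpha^{-d/s}\}.$$
We prove that, for small $\delta$, the minimax cost is of order
$$R(n,\delta)=n+\delta\,\alpha^{-q}\,J^{(1/2-q/d)_+}. \tag{3}$$
The critical dimension is $d=2q$, and no logarithm appears there. For $p=2$ and $d\ge5$, the cost is superlinear for every finite $s$.

The proofs build on several known ideas. Hiding a perturbation behind a rare oracle reply is the mechanism of [CCDR26, OW26]. We combine it with the random-sign bumps of nonparametric statistics [T09] and with a voting test of the kind used for sample amplification [AGHSV22]. The upper bound uses Poisson rejection [BPR06], which was applied to stochastic gradients in [CCDR26], and a linear Bernoulli factory [H16]. The new elements are a way of making the rejection decisions for a whole group of points at once, a truncation of the noise that depends on the spatial scale, and a way of sharing one set of queries between all scales in the critical dimension.

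Section 2 explains the rate in a toy model. Section 3 states the main theorem and reviews the tools we use. Section 4 proves the lower bound. Sections 5 and 6 construct the sampler, with the critical dimension treated in Appendix A. Section 7 derives consequences, and Section 8 concludes.

## 2 A Gaussian Toy Model

This section is motivation and is not used in the proofs.

### 2.1 One Unknown Parameter

Let $\pi=\mathcal N(\theta,1)$ and $g(x)=x-\theta+\zeta$, where $\zeta$ is centred with variance $\sigma^2$. Averaging $K$ replies gives an estimate $\hat\theta$. If we draw $n$ points from $\mathcal N(\hat\theta,1)$, their mean has variance $(1+n\sigma^2/K)/n$. This parallels the excess variance of SGLD computed in [VZT16]. If $\zeta$ is Gaussian and $K\ge n\sigma^2$, the excess can be removed exactly by injecting less noise, as mSGLD suggests.

A variance bound alone does not permit this. Let $\theta$ be plus or minus a large multiple of $\delta/\sqrt n$. Let $g(x)=x-\theta B/\rho$, where $B$ is Bernoulli with parameter $\rho=\theta^2/\sigma^2$. The variance is at most $\sigma^2$, but the sign of $\theta$ is unknown until $B=1$ occurs. Accuracy $\delta$ requires $K\rho\gtrsim\delta$, that is, $K\gtrsim\sigma^2n/\delta$.

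### 2.2 Many Scales

In dimension $d$, place a bump of height $\pm\alpha$ in each of $r^{-d}$ cells of width $r$. Its gradient has size $\alpha/r$, so with $p$ moments it can be hidden in replies of probability $(\alpha/r)^q$. A true sample is slightly correlated with every sign. To reproduce the outcome of a majority vote over the cells, an algorithm has to learn about $\delta r^{-d/2}$ signs. This suggests a cost of
$$\delta\,\alpha^{-q}\,r^{\,q-d/2}.$$
The coarsest scale is the hardest if $d<2q$, and the finest is the hardest if $d>2q$. The finest relevant scale is limited by the number of points, $r^{-d}\le n$, and by smoothness, $\alpha\le r^s$. This gives (3).

## 3 Setting and Review of Standard Tools

### 3.1 The Main Result

Fix integers $d\ge1$ and $s\ge2$, and real numbers $p>1$ and $A\ge1$. A query at $x$ returns a fresh draw $g(x)$ from an unknown law that depends on $x$.

**Assumption 3.1.** The potential $U$ belongs to $C^s(\mathbb R^d)$, and for all $x$:

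- $U(x)-U(0)\ge|x|/A-A$;
- $\|\nabla^sU(x)\|\le A(1+|x|)^A$;
- $\mathbb Eg(x)=\nabla U(x)$ and $(\mathbb E|g(x)|^p)^{1/p}\le A(1+|x|)^A$.

An algorithm knows $d,s,p,A$. It may randomise, choose its queries adaptively and stop at a random time. Only queries are counted. Let $\mathcal K(n,\delta)$ be the infimum of the worst-case expected number of queries, over algorithms that achieve (1) for every potential and oracle satisfying Assumption 3.1. The letters $c$ and $C$ denote positive constants that depend only on $d,s,p,A$.

**Theorem 3.2.** *Let $A$ be large enough in terms of $d,s,p$. There is $\delta_0>0$ such that, for all $n\ge1$ and $0<\delta\le\delta_0$,*
$$c\,R(n,\delta)\le\mathcal K(n,\delta)\le C\,R(n,\delta).$$

### 3.2 Tools

We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Total variation is at most $H$, and $H^2$ is convex and subadditive over products. Moreover,
$$H^2(\operatorname{Poi}(\lambda),\operatorname{Poi}(\lambda'))\le(\lambda-\lambda')^2/\lambda. \tag{4}$$
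We also use Pinsker's inequality, the chain rule for relative entropy, and $\mathrm{KL}\le\chi^2$; see [T09].

For independent variables $Y_i$, Rosenthal's inequalities [R70] state that
$$\mathbb E\Big(\sum Y_i\Big)^t\le C_t\Big[\Big(\sum\mathbb EY_i\Big)^t+\sum\mathbb EY_i^t\Big]\qquad(Y_i\ge0,\ t\ge1), \tag{5}$$
$$\mathbb E\Big|\sum Y_i\Big|^t\le C_t\Big[\Big(\sum\mathbb EY_i^2\Big)^{t/2}+\sum\mathbb E|Y_i|^t\Big]\qquad(\mathbb EY_i=0,\ t\ge2). \tag{6}$$
By passing to a limit, (5) also holds for sums over a Poisson process. For centred $Y_i$ and $1\le t\le2$, one has $\mathbb E|\sum Y_i|^t\le2\sum\mathbb E|Y_i|^t$ [BE65].

A $\mu$-coin shows heads with an unknown probability $\mu$. We use the following form of Huber's theorem [H16]. If $G>1$ and $G\mu\le1/2$, then a $G\mu$-coin can be simulated exactly with at most $CG$ flips of a $\mu$-coin in expectation, where $C$ is universal.

## 4 The Lower Bound

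For $\sigma\ge1$, let $\mathcal S(\sigma)$ be the class of potentials and unbiased oracles such that the minimiser of $U$ lies in the closed unit ball and
$$\tfrac12I\preceq\nabla^2U\preceq2I,\qquad\|\nabla^sU\|\le2,\qquad\mathbb E|g(x)-\nabla U(x)|^p\le\sigma^p.$$
The class $\mathcal S(1)$ satisfies Assumption 3.1 when $A$ is large. The next theorem therefore gives the lower bound in Theorem 3.2.

**Theorem 4.1.** *Let $\delta\le\delta_0(d,s,p)$. An algorithm that achieves (1) throughout $\mathcal S(\sigma)$ has worst-case expected cost at least*
$$c\big(\sigma^2n+\sigma^q\delta\alpha^{-q}J^{(1/2-q/d)_+}\big).$$

*Proof.* Let $K$ be the number of queries. For the first term, take $U(x)=|x-te_1|^2/2$ with $t\in\{0,n^{-1/2}\}$, and Gaussian noise of standard deviation $c\sigma$ in the first coordinate. The two product laws are at total variation distance more than $1/3$. The relative entropy between the two transcripts is at most $C\,\mathbb E_0K/(\sigma^2n)$. Pinsker's inequality gives $\mathbb E_0K\ge c\sigma^2n$. We prove the second term in three steps.

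*Step 1: the targets.* Put $a=\Lambda\alpha$, where the constant $\Lambda$ is chosen below and $\delta_0$ is small in terms of $\Lambda$. Call an odd integer $m\ge1$ admissible if $m^d\le n$ and $am^s\le c_0$, for a small constant $c_0$. The value $m=1$ is admissible, and the largest admissible value satisfies $m^d\ge cJ$.

Divide $[0,1]^d$ into $L=m^d$ equal cubes, called cells. Fix $\psi\in C_c^\infty((0,1)^d)$ with integral zero and with positive integral over the left half $\{x_1<1/2\}$. Let $\psi_j$ be its translated and dilated copy, of the same height, in cell $j$. Let $\gamma=e^{-U_0}$ be the standard Gaussian density. For $\varepsilon\in\{\pm1\}^L$, define
$$\pi_\varepsilon=e^{-U_\varepsilon}=\gamma+a\sum_j\varepsilon_j\psi_j.$$
For $1\le i\le s$, the $i$th derivatives of $U_\varepsilon-U_0$ are bounded by $Cam^i$. Thus $U_\varepsilon$ has the required derivative bounds, and its minimiser is $0$. The oracle returns
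$$g(x)=\nabla U_0(x)+\frac B\rho\,\nabla(U_\varepsilon-U_0)(x),\qquad B\sim\operatorname{Bernoulli}(\rho).$$
Since $\|B/\rho-1\|_p\le2\rho^{-1/q}$, the moment condition holds with $\rho=(Cam/\sigma)^q\le1$. We draw $\varepsilon$ uniformly.

*Step 2: a true sample wins a vote.* Consider $n$ independent draws from $\pi_\varepsilon$. The cell counts $n_j$ are independent of $\varepsilon$, because each $\psi_j$ has integral zero. By the Paley–Zygmund inequality, $\mathbb P(n_j\ge c_1n/L)\ge c$.

A point in cell $j$ lies in its left half with probability $u_j+\varepsilon_jv_j$, where $u_j\in[c,1-c]$ and $v_j\asymp a$. For $v\sqrt k\le1$ and $u\pm v$ bounded away from $0$ and $1$,
$$\|\operatorname{Bin}(k,u+v)-\operatorname{Bin}(k,u-v)\|_{\rm TV}\ge cv\sqrt k.$$
Indeed, with $i=\lceil ku\rceil$, the derivative of $z\mapsto\mathbb P(\operatorname{Bin}(k,z)\ge i)$ is $k\,\mathbb P(\operatorname{Bin}(k-1,z)=i-1)$, which is at least $c\sqrt k$ on $[u-v,u+v]$.

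Let $D_j\in\{\pm1\}$ be the maximum likelihood guess of $\varepsilon_j$ from the counts in the two halves of cell $j$. Given all the $n_j$, the signs $\varepsilon_jD_j$ are independent with nonnegative means. If $n_j\ge c_1n/L$, the mean is at least
$$t=ca\sqrt{n/L}=c\Lambda\delta/\sqrt L,$$
and $t\le1/(2\sqrt L)$.

Let $F(t_1,\dots,t_L)$ be the expected sign of a sum of $L$ independent signs $\xi_i$ with means $t_i$. As $L$ is odd, $\partial_jF=\mathbb P(\sum_{i\ne j}\xi_i=0)$. For fair signs this probability is at least $c/\sqrt L$, and each sign remains fair conditionally on the event. Jensen's inequality, applied to the likelihood ratio $\prod_{i\ne j}(1+t_i\xi_i)$, therefore gives
$$\partial_jF\ge\frac c{\sqrt L}\prod_{i\ne j}(1-t_i^2)^{1/2}\ge\frac{c'}{\sqrt L}\qquad\text{on }[0,t]^L.$$
Also $F(0)=0$, and $F$ is increasing in each variable. Hence $S=\sum_j\varepsilon_jD_j$ satisfies
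$$\mathbb E\operatorname{sign}S\ge ct\sqrt L\ge c_2\Lambda\delta,$$
with $c_2$ independent of $\Lambda$. Choose $\Lambda=3/c_2$. By (1), the same statistic computed from the output of the algorithm satisfies $\mathbb E\operatorname{sign}S\ge\delta$.

*Step 3: the algorithm must discover many signs.* Tell the algorithm the value of $B$ at every query, and reveal $\varepsilon_j$ whenever a query in cell $j$ has $B=1$. The number $Z$ of revealed signs satisfies $\mathbb EZ\le\rho\,\mathbb EK$.

Given the transcript and the output, the unrevealed signs are independent and fair. So $S$ is a fixed number of modulus at most $Z$, plus a sum $S'$ of $L-Z$ fair signs. Its conditional expected sign is at most $\mathbb P(|S'|\le Z)\le CZ/\sqrt L$. This also holds for $Z=0$, because $L$ is odd. We conclude that
$$\mathbb EZ\ge c\delta\sqrt L,\qquad\text{and hence}\qquad\mathbb EK\ge c\,\sigma^q\delta\alpha^{-q}m^{d/2-q}. \tag{7}$$
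Take $m=1$ if $d\le2q$, and the largest admissible $m$ otherwise. ∎

## 5 Poisson Counts with an Unknown Mean

Suppose that we wish to retain each of $k$ points independently with probability $e^{-\theta}$. It suffices to draw a $\operatorname{Poi}(k\theta)$ number of marks, scatter them uniformly over the points, and delete the marked points. This section shows how to draw such a count from unbiased estimates of $\theta$. The cost is governed by the size of the noise relative to the standard deviation of the count.

### 5.1 Bounded Estimates

**Lemma 5.1.** *Let $B>0$, and suppose we can draw independent copies of a variable $Y$ with $|Y|\le u\le B/4$. Then $\operatorname{Poi}(B+\mathbb EY)$ can be sampled exactly, using at most $C(u/\sqrt B+u^2/B)$ copies in expectation.*

*Proof.* One copy gives a $\mu$-coin with $\mu=(u-\mathbb EY)/(2u)$. The desired mean is $\lambda(1-h\mu)$, where $\lambda=B+u$ and $h=2u/\lambda\le1/2$. Let $P_\lambda$ denote the Poisson mass function. Expanding $\log(1-h\mu)$ gives
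$$P_{\lambda(1-h\mu)}(k)=P_\lambda(k)\,e^{h(\lambda-k)_+}\,e^{-E(k)},$$
where
$$E(k)=h(k-\lambda)_+\,\mu+h(\lambda-k)_+(1-\mu)+k\sum_{i\ge2}\frac{h^i}{i}\,\mu^i.$$

Propose $k$ with probability proportional to $P_\lambda(k)e^{h(\lambda-k)_+}$. Each term of $E(k)$ is a known coefficient times the success probability of a simple experiment: one head, one tail, or $i$ heads in $i$ flips. Perform each experiment a Poisson number of times, with mean equal to its coefficient, and accept if none succeeds. The acceptance probability is $e^{-E(k)}$, so the first accepted proposal has the desired law.

By Wald's identity, the expected total number of flips is at most
$$\sum_kP_\lambda(k)\,e^{h(\lambda-k)_+}\big(h|k-\lambda|+2h^2k\big).$$
Suppose that $h^2\lambda\le1$. Then $\sum_kP_\lambda(k)e^{2h(\lambda-k)_+}\le1+e^{2h^2\lambda}\le C$. We bound the first term by Cauchy–Schwarz, and the second by the negative correlation of $k$ and $e^{h(\lambda-k)_+}$. The total is at most $Ch\sqrt\lambda$.

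If $h^2\lambda>1$, add $\lceil h^2\lambda\rceil$ independent counts, each drawn with $\lambda/\lceil h^2\lambda\rceil$ in place of $\lambda$. ∎

### 5.2 Estimates with $p$ Moments

**Lemma 5.2.** *There is $c_p\in(0,1/2]$ with the following property. Let $k,b>0$, $M\ge1$ and $0<\tau\le c_pb$. Suppose we can draw independent copies of $W$, where $|W|\le M\tau$ and $\mathbb E|W|^p\le\tau^p$. Put*
$$y=\frac\tau b\sqrt{1+kb}.$$

*(a) If $p\ne2$, then $\operatorname{Poi}(k(b+\mathbb EW))$ can be sampled exactly with at most $C\big(yM+y^2M^{(2-p)_+}\big)$ copies in expectation.*

*(b) If $p=2$ and $0<\eta\le1$, it can be sampled with Hellinger error at most $C\eta$, using at most $C\big(1+y^2\eta^{-2/3}+(y^3M/\eta)^{1/2}\big)$ copies in expectation.*

*Proof.* (a) Let $I=\lceil\log_2M\rceil$. Write $W=\sum_{i=0}^IW_i$, where
$$W_0=W\mathbf 1\{|W|\le\tau\},\qquad W_i=W\mathbf 1\{2^{i-1}\tau<|W|\le2^i\tau\}\quad(i\ge1).$$
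A copy of $W$ gives a coin with probability $\mathbb E(W_i)_+/(2^i\tau)\le2^{-(i-1)p}$, and likewise for the negative part. Use Huber's theorem to multiply these two probabilities by $G_i=\max\{1,2^{(i-1)p-1}\}$. The difference of the resulting coins, multiplied by $u_i=k2^i\tau/G_i$, is a variable $Y_i$ with
$$\mathbb EY_i=k\,\mathbb EW_i,\qquad|Y_i|\le u_i\le Ck\tau2^{-i(p-1)}.$$
Each copy of $Y_i$ costs at most $C2^{ip}$ copies of $W$ in expectation.

Choose weights $\lambda_i\propto2^{-\kappa\min(i,I-i)}$ with sum one, where $\kappa=\frac12\min\{1,p-1,|p-2|\}$. If $c_p$ is small, then $u_i\le kb\lambda_i/4$. Apply Lemma 5.1 to each $Y_i$ independently, with $B=kb\lambda_i$, and add the counts. The sum has the required law. Its expected cost is at most
$$C\sum_{i=0}^I\big(y\,2^i\lambda_i^{-1/2}+y^2\,2^{i(2-p)}\lambda_i^{-1}\big)\le C\big(yM+y^2M^{(2-p)_+}\big).$$

(b) Put $B=kb$ and $u=\min\{\sqrt B,B/8\}$, so that $k\tau/u\le8y$. We first find $v\in[-k\tau,k\tau]$ such that $|v-k\mathbb EW|\le u/2$ with probability at least $1-\eta^2$.

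If $k\tau\le u/2$, take $v=0$. Otherwise $y\ge1/16$. In that case take the median of $O(\log(2/\eta))$ averages, each of $O(y^2)$ copies of $kW$, and project it onto $[-k\tau,k\tau]$. The inequalities of Chebyshev and Hoeffding give the required probability. The cost is at most $Cy^2\eta^{-2/3}$.

Now average $m$ fresh copies of $kW-v$, and let $Y$ be the projection of the average onto $[-u,u]$. Lemma 5.1 samples $\operatorname{Poi}(B+v+\mathbb E[Y\mid v])$ from $O(1)$ copies of $Y$. Let $S$ be the centred average. When $v$ is accurate, (6) gives
$$\frac{|v+\mathbb E[Y\mid v]-k\mathbb EW|}{\sqrt B}\le\frac{\mathbb E(|S|-u/2)_+}{u}\le\frac{4\,\mathbb E|S|^3}{u^3}\le C\Big(\frac{y^3}{m^{3/2}}+\frac{My^3}{m^2}\Big).$$
Take $m=\lceil y^2\eta^{-2/3}+(y^3M/\eta)^{1/2}\rceil$. The claim follows from (4) and the convexity of $H^2$. ∎

## 6 A Multiscale Sampler

We first work on the unit cube. For a sub-probability density $f$, consider $n$ independent trials, each producing a point with density $f$, or nothing with the remaining probability. Let $f^{[n]}$ be the law of the resulting point set. If $\int f\le1/2$ and $|\log(f'/f)|\le C\alpha$, a single trial has squared Hellinger error $O(\alpha^2)$. Therefore
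$$\|f^{[n]}-f'^{[n]}\|_{\rm TV}\le C\delta. \tag{8}$$

**Proposition 6.1.** *There are constants $b_0,\delta_1>0$ such that the following holds. Let $V\in C^s([0,1]^d)$ have average $\bar V$ and satisfy $\|\nabla^sV\|\le1$. Let $g$ be an unbiased oracle for $\nabla V$ with $\mathbb E|g(x)|^p\le1$. Put $f=\exp(-b_0-(V-\bar V))$. For $n\ge1$ and $\delta\le\delta_1$, the law $f^{[n]}$ can be sampled with total variation error at most $C\delta$, using at most $CR(n,\delta)$ queries in expectation.*

### 6.1 Thinning at One Scale

Halve the cube repeatedly, cycling through the coordinates. At depth $j$ there are $2^j$ boxes of diameter at most $Cr_j$, where $r_j=2^{-j/d}$. Define
$$M_j=(r_j/\alpha)^{q-1},\qquad y_j=r_j\sqrt{n2^{-j}},\qquad\eta_j=\delta2^{-j/2},\qquad K_j=\delta\alpha^{-q}2^{j(1/2-q/d)}.$$
Here $M_j$ is the natural truncation level at depth $j$, and $K_j$ is the cost predicted in Section 2.2. Since $(p-1)(q-1)=1$, we have
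$$r_jM_j^{1-p}=\alpha,\qquad\eta_j=y_jM_j^{1-p},\qquad K_j=2^jy_jM_j. \tag{9}$$

Fix points $X_1,\dots,X_n$ and a depth $j$ with $2^j\le n$. A *layer* at depth $j$ is a function $\sum_\varphi\theta_\varphi\varphi$ on these points with the following properties:

- There are at most $C2^j$ known functions $\varphi$. They are nonnegative and sum to one.
- Each $\theta_\varphi$ has an unbiased estimate $W_\varphi$, computed from one reply $g$, with $|W_\varphi|\le C_0r_j|g|$.

For $w>0$, let $\theta'_\varphi=\mathbb E[W_\varphi\mathbf 1\{|g|\le wM_j\}]$. By (9),
$$|\theta_\varphi-\theta'_\varphi|\le C_0\,\alpha\,w^{1-p}. \tag{10}$$

**Lemma 6.2.** *Let $\sqrt{r_j}\le\beta\le1$, $wM_j\ge1$ and $b=C_0\beta/c_p$. Consider independent retention of the points $X_i$ with probabilities $\exp(-b-\sum_\varphi\theta'_\varphi\varphi(X_i))$. It can be simulated with squared Hellinger error at most $C\beta^2\delta^2$, at an expected cost of at most*
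$$C\Big[2^j+nr_j+K_j\,\beta^{-3}\big(w+\sqrt w+2^{-j/6}\big)\Big]. \tag{11}$$

*Proof.* Put $k_\varphi=\sum_i\varphi(X_i)$. For each $\varphi$ with $k_\varphi>0$, draw a $\operatorname{Poi}(k_\varphi(b+\theta'_\varphi))$ number of marks by Lemma 5.2, with $\tau=C_0r_j$, $M=wM_j$ and $\eta=\beta\eta_j$. Give each mark to $X_i$ with probability $\varphi(X_i)/k_\varphi$, and retain the unmarked points. With exact counts this has the stated law. The counts are independent, so their squared Hellinger errors add up to at most $C2^j\beta^2\eta_j^2=C\beta^2\delta^2$.

The parameter $y$ of Lemma 5.2 satisfies $y_\varphi\le C(r_j/\beta)\sqrt{1+k_\varphi}$. As $\sum_\varphi k_\varphi=n$, concavity gives
$$\sum_\varphi y_\varphi^t\le C2^j(y_j/\beta)^t\qquad(0\le t\le2).$$
By (9), the total cost is at most a constant times
$$\begin{cases}
K_jw/\beta+nr_j^2/\beta^2,&p>2,\\
K_jw/\beta+K_j\eta_jw^{2-p}/\beta^2,&p<2,\\
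2^j+K_j\eta_j^{1/3}\beta^{-8/3}+K_j\sqrt w/\beta^2,&p=2.
\end{cases}$$
Each of these is bounded by (11). ∎

### 6.2 Proof of Proposition 6.1 for $d\ne2q$

Let $\nu$ be a known signed measure of total mass zero and bounded total variation, carried by a box of diameter at most $Cr_j$ with centre $z$. Draw $X$ from $|\nu|/\|\nu\|$ and $t$ uniformly from $[0,1]$. Then
$$W=\|\nu\|\,\frac{d\nu}{d|\nu|}(X)\,\big\langle g(z+t(X-z)),\,X-z\big\rangle \tag{12}$$
is an unbiased estimate of $\int V\,d\nu$, and $|W|\le C_0r_j|g|$.

Let $P_j$ be the $L^2$ projection onto functions that, on each box of depth $j$, are polynomials of degree less than $s$ in each variable. Put $P_{-1}V=\bar V$. These projections are uniformly bounded in the supremum norm, so Taylor's theorem gives $\|V-P_jV\|_\infty\le Cr_j^s$.

Expand $P_jV-P_{j-1}V$ in the tensor Bernstein bases of the boxes of depth $j$. The basis functions are nonnegative and sum to one. Each coefficient is $\int V\,d\nu$ for a measure $\nu$ on the parent box, or on the whole cube if $j=0$. This measure has mass zero because the projections preserve constants, and it has bounded variation by scaling. By (12), $P_jV-P_{j-1}V$ is a layer at depth $j$.

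Start with $n$ independent uniform points, and let $j_*=\lfloor\log_2J\rfloor$. For $0\le j\le j_*$, apply Lemma 6.2 to these points with fresh queries and with
$$\beta_j=2^{-\kappa\min(j,\,j_*-j)},\qquad w_j=\beta_j^{1-q}.$$
Here $0<\kappa\le1/(2d)$ and $(2+q)\kappa<|1/2-q/d|$. The condition $w_jM_j\ge1$ holds because $r_j\ge\alpha^{1/s}\ge\alpha$.

It remains to treat $V-P_{j_*}V$. If $J<n$, it is $O(\alpha)$ uniformly and we omit it. If $J=n$, we treat it as one more layer at depth $j_*$, with $\beta=w=1$. The functions of this layer are the indicators of the individual points. Its coefficients $V(X_i)-P_{j_*}V(X_i)$ are again estimated by (12).

Keep the points retained by every layer. The offsets $b$ have a bounded sum. By a further thinning, which needs no queries, we raise this sum to a fixed constant $b_0$, large enough that $\int f\le1/2$.

By (10), the truncations change the logarithm of the retention probability by at most $C\alpha(1+\sum_j\beta_j)\le C\alpha$. The squared Hellinger errors sum to at most $C\delta^2$. Together with (8), this bounds the total variation error by $C\delta$.

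By (11) and the choice of $\kappa$, the expected cost is at most
$$C\sum_{j\le j_*}\big(2^j+nr_j+K_j\beta_j^{-2-q}\big)\le C\big(n+\max\{K_0,K_{j_*}\}\big)\le CR(n,\delta).$$
∎

For $d=2q$ all the $K_j$ are equal, and this argument would lose logarithmic factors. That case is proved in Appendix A.

### 6.3 From the Cube to $\mathbb R^d$

We now prove the upper bound in Theorem 3.2. Divide each unit lattice cube into equal cubes of side $1/m$, where $m$ is the ceiling of the supremum of $A(1+|x|)^A$ on that lattice cube. Let $Q$ be one of these cubes, with centre $x_Q$, and let $\bar U_Q$ be the average of $U$ on it. After rescaling $Q$ to the unit cube, the hypotheses of Proposition 6.1 hold.

We call a quantity *polynomial* if it is at most $C(1+|x_Q|)^C$. Put
$$\theta_Q=\bar U_Q-U(0)-|x_Q|/A+A+\sqrt d+1,\qquad\delta_Q=c\,\delta\,|Q|\,(1+|x_Q|)^{-d-1}.$$
By Assumption 3.1, $1\le\theta_Q\le\Theta_Q$ for a known polynomial quantity $\Theta_Q$.

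One *round* consists of the following steps, performed independently in every cube:

1. Draw $n_Q\sim\operatorname{Poi}(C_1n|Q|e^{-|x_Q|/A})$. Only finitely many of these counts are nonzero.
2. If $n_Q\ge1$, apply Proposition 6.1 with parameters $n_Q$ and $\delta_Q$.
3. Retain each resulting point independently with probability $e^{-\theta_Q}$.

For step 3, suppose that there are $k\ge1$ points, so that we need a $\operatorname{Poi}(k\theta_Q)$ count. If $X$ is uniform in $Q$ and $t$ is uniform in $[0,1]$, then $\langle g(tX),X\rangle$ is unbiased for $\bar U_Q-U(0)$ and has polynomial $L^p$ norm. By the moment inequalities of Section 3.2, averaging polynomially many copies gives an unbiased estimate $W$ of $\theta_Q-1$ with $\|W-\mathbb EW\|_p\le c_p$.

Let $W'$ be the projection of $W$ onto $[0,\Theta_Q]$, and put $W''=W-W'$. Then $|W''|\le|W-\mathbb EW|$. We add two independent counts:

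- To draw $\operatorname{Poi}(k\mathbb EW')$, take $\operatorname{Poi}(k\Theta_Q)$ candidates and keep each with probability $W'/\Theta_Q$, using a fresh copy each time.
- To draw $\operatorname{Poi}(k(1+\mathbb EW''))$, truncate $W''$ at $c_pM$ with $M=(\sqrt k/\delta_Q)^{q-1}$. Then apply Lemma 5.2 with $b=1$, $\tau=c_p$ and $\eta=\delta_Q$.

The truncation changes the mean count by at most $\delta_Q\sqrt k$. By (4), step 3 has error $O(\delta_Q)$. Its cost is at most a polynomial multiple of $k+\delta_Q(\sqrt k/\delta_Q)^q\le R(n_Q,\delta_Q)$.

To sum the costs, note from (3) that
$$R(tn,u\delta)\le u^{-C}(\sqrt t+t^C)\,R(n,\delta)\qquad(t>0,\ 0<u\le1).$$
For $t=n_Q/n$, the expectation of $\sqrt t+t^C$ decays exponentially in $|x_Q|$. All other factors are polynomial, and so is the number of cubes per unit volume. One round therefore has expected cost at most $CR(n,\delta)$.

If the constant in $\delta_Q$ is small, a round is within $\delta/4$ in total variation of a Poisson process with intensity
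$$C_1n\,e^{-b_0-A-\sqrt d-1}\,e^{-(U(x)-U(0))}.$$
Since $\nabla U$ is bounded on the unit ball, we can choose $C_1$ so that this process has at least $n$ points with probability at least $1/2$.

Repeat rounds until one has at least $n$ points, and return $n$ of its points, chosen uniformly and in random order. With ideal rounds the output has law $\pi^{\otimes n}$. Coupling the rounds bounds the error by $\delta/2$. An actual round succeeds with probability at least $1/4$, so Wald's identity bounds the expected total cost by $CR(n,\delta)$. This completes the proof of Theorem 3.2. ∎

## 7 Consequences for Stochastic Gradient Sampling

### 7.1 When is the Cost Linear?

**Corollary 7.1.** *Let $p=s=2$, $\sigma\ge1$ and $\delta\le\delta_0$. The minimax cost over $\mathcal S(\sigma)$ is given by (2), up to constants depending only on $d$.*

*Proof.* Averaging $\lceil\sigma^2\rceil$ replies reduces the upper bound to Theorem 3.2. The lower bound is Theorem 4.1. Here $q=2$, and $J=n$ when $d\ge4$. ∎

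**Corollary 7.2.** *In the setting of Theorem 3.2, fix $\delta\le\delta_0$.*

*(a) If $s=2$, then $\mathcal K(n,\delta)=O(n)$ if and only if $p\ge\max(2,d/2)$.*

*(b) If $p=2$, then $\mathcal K(n,\delta)\asymp n^{1+(d-4)_+/\max(2d,4s)}$.*

*Proof.* The second term of (3) has exponent
$$\frac q2+\min\Big\{1,\frac d{2s}\Big\}\Big(\frac12-\frac qd\Big)_+$$
in $n$. Setting $q=2$ gives (b). For $s=2$ and $d\le4$, the exponent is at most one exactly when $q\le2$. For $s=2$ and $d>4$, this holds exactly when $q\le d/(d-2)$, that is, $p\ge d/2$. ∎

### 7.2 Finite Data Sets

The second term of Theorem 4.1 persists for finite sums of a suitable size, even if the algorithm chooses which data items to inspect.

In the construction of Section 4, let $N=\lfloor1/\rho\rfloor$. Assign to each cell an independent uniform index in $\{1,\dots,N\}$. Let $f_i$ be $U_0/N$ plus the restriction of $U_\varepsilon-U_0$ to the cells with index $i$. Then $U_\varepsilon=\sum_if_i$, and the subsampled gradient $N\nabla f_i$, with $i$ uniform, satisfies the moment condition of $\mathcal S(\sigma)$.

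Allow a query to choose both $x$ and $i$, and to return the value and all derivatives of $f_i$ at $x$. While at most $N/2$ indices have been tried in a cell, a query finds its index with probability at most $2/N$. At most $2K/N$ cells receive more than $N/2$ queries. Hence $\mathbb EZ\le4\,\mathbb EK/N$, and (7) follows as before.

For $p=s=2$ and $d\ge5$, this gives data sets of size $N\asymp\sigma^2n^{1-2/d}/\delta^2$ on which $c\sigma^2n^{3/2-2/d}/\delta$ evaluations are necessary. Full gradients, control variates and Metropolis–Hastings steps are all covered by this model. The sum is well conditioned, but the individual $f_i$ need not be convex or uniformly smooth.

## 8 Conclusion

We have determined, up to constants and in every fixed dimension, the worst-case number of stochastic gradients needed for many jointly independent samples under Assumption 3.1. At a fixed small accuracy, the findings are as follows.

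- With finite variance, a bounded cost per sample is attainable exactly when $d\le4$.
- With finite variance and $d\ge5$, more derivatives of the potential lower the exponent, but no finite number makes the cost linear.
- With two derivatives, the cost is linear exactly when the gradient has at least $\max(2,d/2)$ moments.

The constants may grow exponentially with $d$ or faster, and the lower bound concerns worst-case noise and the joint criterion (1). Rates that are sharp simultaneously in $n$, $d$ and the condition number are not addressed here.

## Appendix A: The Critical Dimension

We prove Proposition 6.1 for $d=2q$. In this case $d\ge3$, and $K_j=K_0=\delta\alpha^{-q}$ for every $j$.

We truncate below $M_j$, which makes the costs (11) summable. The contribution of the larger replies is then restored from a single set of queries. For this we split counts along a binary tree, as in [C02], and tilt each split by a sign flip, as in the Barker proposal used in [MZ24].

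### A.1 Moderate Replies

Let $j_*=\lfloor\log_2n\rfloor$. For a box $Q$ of depth $j<j_*$, let $h_Q$ be $+1$ on its first half, $-1$ on its second half and zero elsewhere. The Haar expansion is
$$V-\bar V=\sum_Q\theta_Qh_Q+V_{\rm rem},$$
where $\theta_Q$ is the average of $h_QV$ over $Q$, and $V_{\rm rem}$ is $V$ minus its averages on the boxes of depth $j_*$.

Suppose that $Q$ is split in coordinate $i$. Let $T_Q$ be the primitive of $h_Q$ in that coordinate which vanishes on the two corresponding faces, so that $0\le T_Q\le r_j$. Integration by parts shows that $W_Q=-T_Q(X)g_i(X)$ is unbiased for $\theta_Q$ when $X$ is uniform in $Q$. We write $\mathbb E_Q$ for expectation over such a query.

Put $w_j=r_j^{(q-1)/2}$. Then $w_jM_j=(r_j^{3/2}/\alpha)^{q-1}\ge1$, because $r_j\ge n^{-1/3}$. Write $\theta_Q=\theta'_Q+\theta''_Q$, where
$$\theta''_Q=\mathbb E_Q\big[W_Q\mathbf 1\{|g|>w_jM_j\}\big],\qquad|\theta''_Q|\le\alpha r_j^{-1/2}. \tag{13}$$

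The terms of depth $j$ form a layer whose functions are the indicators of the halves. Apply Lemma 6.2 with $w_j$ and $\beta_j=2^{-\kappa j}$. For small $\kappa>0$, the factor multiplying $K_j$ in (11) decays geometrically. Treat $V_{\rm rem}$ point by point, as in Section 6.2, and raise the total offset to $b_0$.

For any $n$ starting points, this simulates retention with probabilities
$$\exp\Big(-b_0-\sum_Q\theta'_Qh_Q-V_{\rm rem}+O(\alpha)\Big),$$
with error at most $C\delta$ and expected cost at most $C(n+K_0)$.

Now consider $f_0=\prod_Q(1-\theta''_Qh_Q)$. By (13), at every point
$$\sum_Q|\theta''_Qh_Q|\le C\alpha n^{1/(2d)}\le C\delta,\qquad\sum_Q(\theta''_Qh_Q)^2\le C\alpha^2n^{1/d}\le C\alpha.$$
For small $\delta_1$, it follows that $f_0$ is a probability density bounded by $2$, and that $\log f_0=-\sum_Q\theta''_Qh_Q+O(\alpha)$. By (8), it remains to produce starting points within $C\delta$ of $f_0^{[n]}$ at expected cost $K_0$.

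### A.2 Large Replies

Make $\operatorname{Poi}(K_0)$ queries at independent uniform points of the cube. For a reply $g$, put $z_j=|g|/M_j$. Assign the query to at most one depth, choosing depth $j$ with probability
$$\omega_j=c\,\min\{z_j,1/z_j\}^{1/2}.$$
The $M_j$ form a geometric sequence, so $\sum_j\omega_j\le1$ for small $c$. For a box $Q$ of depth $j$, define
$$\hat\theta_Q=\frac{2^j}{K_0}\sum\frac{W_Q\mathbf 1\{z_j>w_j\}}{\omega_j},$$
where the sum runs over the queries in $Q$ that are assigned to depth $j$. Then $\mathbb E\hat\theta_Q=\theta''_Q$. By Poisson splitting, the $\hat\theta_Q$ are independent over all boxes of all depths.

Put $k_j=n2^{-j}$ and $\mu_j=\delta2^{-j/3}$, and define
$$e_Q=\mathbb E_Q\big[|g|^p\min\{z_j,1/z_j\}^{p-1}\big]\le1.$$
A reply contributes appreciably to $e_Q$ at only a bounded number of depths. Precisely, for a uniform query in the cube,
$$\sum_j\ \sum_{Q\text{ of depth }j}\eta_j^2e_Q^2\le\delta^2\,\mathbb E\Big[|g|^p\sum_j\min\{z_j,1/z_j\}^{p-1}\Big]\le C\delta^2. \tag{14}$$
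This is the estimate that removes the logarithm.

By (9), each query contributes at most $z_j/\omega_j$ to $\sqrt{k_j}\,|\hat\theta_Q|$, and the mean number of queries in $Q$ is $K_02^{-j}=\eta_jM_j^p$. Among the queries in $Q$ assigned to depth $j$, let $S_1$ be the sum of $z_j/\omega_j$ over those with $z_j>1$. Let $S_0$ be the same sum over those with $w_j<z_j\le1$. Then
$$\mathbb ES_1=\eta_j\,\mathbb E_Q\big[|g|^pz_j^{1-p}\mathbf 1\{z_j>1\}\big]\le\eta_je_Q,\qquad\mathbb ES_0\le\eta_jw_j^{1-p}=\eta_jr_j^{-1/2}\le\mu_j.$$
The expected sum of the $4p$th powers of the terms of $S_0$ is at most
$$C\eta_j\,\mathbb E_Q\big[|g|^pz_j^{p+1/2}\mathbf 1\{z_j\le1\}\big]\le C\eta_je_Q.$$
Thus (5) gives $\mathbb ES_0^{4p}\le C(\mu_j^2+\eta_je_Q)$. For $u,v\ge0$ we have $(u+v-\frac12)_+\le(2u)^{4p}+v$. Hence, for every real $D$,
$$\mathbb E\big(|\hat\theta_QD|-\tfrac12\big)_+\le C\big(1+|D/\sqrt{k_j}|^{4p}\big)\big(\mu_j^2+\eta_je_Q\big). \tag{15}$$

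### A.3 Placing the Points

Let $\chi$ be the projection onto $[-\frac12,\frac12]$. Start with count $n$ at the root. In a box $Q$ with count $n_Q$, draw a sum $D_0$ of $n_Q$ fair signs. Put $D=D_0$ with probability $(1-\chi(\hat\theta_QD_0))/2$, and $D=-D_0$ otherwise. Give the first and second halves the counts $(n_Q+D)/2$ and $(n_Q-D)/2$. At depth $j_*$, place the points independently and uniformly in their boxes.

We compare this with $n$ independent draws from $f_0$, which we call the ideal law. The estimate $\hat\theta_Q$ is independent of all earlier splits, and $\chi$ is odd. So, relative to a fair split, the actual conditional density of $D$ is
$$1-\mathbb E\chi(\hat\theta_QD)\ge\tfrac12.$$
With $\theta=\theta''_Q$, the ideal conditional density is
$$\ell(D)=(1-\theta)^{(n_Q+D)/2}(1+\theta)^{(n_Q-D)/2}.$$
Expanding $\ell$ as a product over the fair signs gives
$$\mathbb E_{\rm fair}\big(\ell(D)-1+\theta D\big)^2=(1+\theta^2)^{n_Q}-1-n_Q\theta^2\le(n_Q\theta^2)^2e^{n_Q\theta^2}.$$
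By (13), $k_j\theta^2\le\mu_j^2\le1$. Also, $|\theta D-\mathbb E\chi(\hat\theta_QD)|$ is bounded by (15). Using $\mathrm{KL}\le\chi^2$, the relative entropy of the ideal split with respect to the actual split is therefore at most
$$C\,e^{2n_Q/k_j}\big(\mu_j^4+\eta_j^2e_Q^2\big).$$

Under the ideal law, $n_Q$ is binomial with mean at most $2k_j$. Since $k_j\ge1$, we have $\mathbb Ee^{2n_Q/k_j}\le C$. The chain rule and (14) now give
$$\mathrm{KL}(\text{ideal}\,\|\,\text{actual})\le C\sum_j2^j\mu_j^4+C\delta^2\le C\delta^2.$$
By Pinsker's inequality, the starting points are within $C\delta$ of $f_0^{[n]}$. Their expected cost is $K_0$, so the total cost is at most $C(n+K_0)=CR(n,\delta)$. ∎
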